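\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Over-the-Air Learning with Fewer Channel Uses than Parameters: Minimax Rates via Joint Computation and Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of a $d$-parameter model from the samples of $m$ clients that share $s$ uses of a Gaussian multiple access channel. For $s\ge d$, analog transmission is known to attain the centralized rate $1/m$. For $s<d$, the known upper and lower bounds differ by powers of $m$. We determine the minimax rate for every $s<d$, under average and instantaneous power constraints, up to logarithmic factors for fixed $d$. At fixed average power, the rate is $m^{-s/\max\{d,\,2d-2s\}}$. At fixed instantaneous power, the risk decays at most polylogarithmically, even if only one channel use is missing. The centralized rate is attainable exactly when the power reaches $m^{\max\{d/s-1,\,2d/s-3\}}$. We first prove a lower bound for arbitrary nonlinear encoders, by showing that accurate estimation forces additive structure on the Fourier spectrum of the channel output. We then match it with an algorithm that chooses the amount of computation jointly with the transmit scaling.
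\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning~\cite{mcmahan}, a server fits a model to data held by many clients. Its statistical promise is a linear speedup: $m$ clients should reduce the squared error by a factor of $m$. A wireless channel adds simultaneous transmissions, so over-the-air aggregation offers this speedup at a bandwidth that does not grow with $m$.

The bandwidth does grow with the model, since analog aggregation spends one channel use per parameter. This has motivated schemes that compress updates before sending them~\cite{amiri}. The underlying statistical problem was formalized by Lee, Barnes and \"Ozg\"ur~\cite{lee}. Each client encodes one sample into $s$ channel symbols, and the server estimates $d$ parameters from the noisy sum. They showed that analog schemes are optimal within a logarithmic factor when $s\ge d$.

Much less is known when $s<d$. Take $s=d/2$. The available lower bounds allow the rate $1/m$ at constant power, whereas digit-packing schemes need power of order $m^2$ to attain it. This leaves a basic question: {\it how many clients can a server actually benefit from when it has fewer channel uses than parameters?}

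We answer this question with a design that resembles that of Yang, Qiu, Liu and Yener~\cite{yang}. In their algorithm for non-convex training, the amount of computation is selected together with the transmit scaling so that the power constraint holds, and the update is normalized by that amount. They use $d$ channel symbols per round. We make a similar joint choice for the number of samples processed in the network, and show that it leads to minimax optimal rates when $s<d$. Our contributions are as follows.

\begin{itemize}
\item We prove a lower bound for all encoders and a broad class of parametric models. With average power $P$, instantaneous power $\hat P$ and $\gamma=\max\{d-s,\,2d-3s\}$, the risk is at least about $1/\meff$, where
\begin{equation}\label{eq:meff}
\meff=\min\Big\{m,\ \hat P^{s/\gamma},\ (mP)^{s/(\gamma+s)}\Big\}.
\end{equation}
At fixed power, this improves the earlier bounds by a power of $m$ for every $s<d$.

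\item We give an algorithm with risk about $1/\meff$. It lets roughly $\meff$ clients compute and transmit, with scaling factors that depend on this number. For $s=d/2$, the optimal rate at constant average power is $m^{-1/2}$, and the power needed for a linear speedup is $m$.
\end{itemize}

\section{Related Work}\label{sec:related}

Gastpar~\cite{gastpar} proved that uncoded transmission is optimal for a Gaussian sensor network with matched bandwidth. The closest work to ours is~\cite{lee}, whose model we adopt. Its schemes use at least $d$ symbols, and its lower bound has order $1/m$ up to logarithms for fixed $d$ and any $s$. The cut-set argument, as in~\cite{gv}, lets the clients cooperate and gives a lower bound of order $(m^2P)^{-s/d}$. Sharp results for bit-limited links~\cite{braverman,cai} concern separate messages and do not capture superposition.

On the constructive side, lattice codes can compute sums over the channel~\cite{nazer}. References~\cite{goldenbaum,jha} pack several sums into one symbol as digits in a base of order $m$. Packing $\lceil d/s\rceil$ digits as in~\cite{jha} takes power about $m^{2\lceil d/s\rceil-2}$. Our precoder combines such digital layers with analog layers that are read modulo a lattice, as in~\cite{kochman}. It separates them by generic real coefficients, as in real interference alignment~\cite{motahari}.

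Our lower bound also draws on earlier tools. Bounding the density of a sum through level sets of its characteristic function, and the growth of their sumsets, goes back to Hal\'asz~\cite{halasz}. The Borsuk--Ulam theorem was used in~\cite{wagstaff} to limit continuous sum-based representations of sets. We also use Gromov's waist theorem~\cite{gromov,klartag}, the comparison of information with Hellinger distance from~\cite{baryossef}, and maximal-volume submatrices~\cite{goreinov}. To our knowledge, the passage from statistical accuracy to additive structure (Lemmas~\ref{lem:phase} and~\ref{lem:prog}) and the rate~\eqref{eq:meff} are new.

\section{System Model}\label{sec:model}

We describe the learning problem first and the channel second. Norms of vectors are Euclidean unless marked, and logarithms are natural.

\subsection{Learning Model}
The unknown parameter $\theta$ lies in $\Theta=[-1,1]^d$. Client $i\in[m]$ holds an independent sample $X_i\sim D_\theta$.

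\begin{assum}[Lipschitz Log-Likelihood]\label{a:lip}
The laws $D_\theta$ have positive densities $f_\theta$ with respect to a common measure. There are a function $\Gamma$ and a number $\kappa\ge1$ such that, for all $\theta,\theta'\in\Theta$, all $x$ and all $t>0$,
\begin{align*}
|\log f_\theta(x)-\log f_{\theta'}(x)|&\le\Gamma(x)\|\theta-\theta'\|,\\
D_\theta(\Gamma>t)&\le 2e^{-t/\kappa}.
\end{align*}
\end{assum}

The Gaussian location model $D_\theta=\mc N(\theta,I_d)$ satisfies this with $\Gamma(x)=\|x\|+\sqrt d$ and $\kappa=O(\sqrt d)$.

\subsection{Communication Model}
Client $i$ sends $z_i\in\R^s$, an arbitrary measurable function of $X_i$ and private randomness. Different clients may use different functions, and there is no feedback. The server receives
\begin{equation}
y=\sum_{i=1}^m z_i+w,\qquad w\sim\mc N(0,I_s),
\end{equation}
and outputs $\hat\theta(y)$. The instantaneous and average power constraints are
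\begin{equation}\label{eq:power}
\|z_i\|^2\le\hat P\ \ \forall i,\qquad \sup_{\theta\in\Theta}\frac1m\sum_{i=1}^m\E_\theta\|z_i\|^2\le P.
\end{equation}
Here $1\le P<\infty$ and $P\le\hat P\le\infty$. The choice $\hat P=\infty$ gives an average constraint as in~\cite{lee}, and $\hat P=P$ gives an instantaneous one as in~\cite{yang}. The minimax risk is
\[
R^*=\inf\ \sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2,
\]
where the infimum is over all schemes that satisfy~\eqref{eq:power}.

Throughout, $1\le s<d$, the quantities $\gamma$ and $\meff$ are as in~\eqref{eq:meff}, and
\[
\ell=\kappa\, d\log(4mP).
\]
We write $C$ for universal constants and $C_d,c_d$ for positive constants that depend only on $d$. Their values may change between occurrences.

\section{Impacts of Limited Bandwidth and Power on Over-the-Air Learning}\label{sec:lower}

Section~\ref{sub:lb} gives a limit that applies to every scheme. Section~\ref{sub:ex} shows by example what is lost when power control is applied only after the computation has been fixed.

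\subsection{Impact of Limited Bandwidth}\label{sub:lb}

\begin{theorem}[Lower Bound]\label{thm:lb}
Under Assumption~\ref{a:lip},
\[
R^*\ \ge\ \ell^{-Cd/(d-s)}\big/\meff .
\]
In the Gaussian location model, the risk is at least $\ell^{-C_d}/\meff$ even if the clients and the server share unlimited randomness.
\end{theorem}

\begin{proof}[Proof Sketch]
The mean of $y$ has only $s$ coordinates. By the waist theorem, about $\varepsilon^{-(d-s)}$ parameters at mutual distance at least $\varepsilon$ produce the same mean. To tell them apart, the density of $y$ must have high peaks, so its characteristic function must be large on a set $B$ of large volume.

Next, we show that two nearby parameters can be distinguished only if they differ in a phase attached to some frequency in $B$. These phases are nearly additive in the frequency. This yields $d$ frequencies whose integer combinations, with coefficients up to about $1/\varepsilon$, give disjoint translates of $B$. The translates must fit into an $s$-dimensional ball, so $B$ must be small. Comparing the two requirements on $B$, together with a determinant bound for the case $d<2s$, proves the theorem. Section~\ref{sec:proof} contains the full proof.
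\end{proof}

The theorem separates the two power constraints. For fixed $d$ and constant $\hat P$, we have $\meff=O(1)$, so additional clients bring no polynomial gain. An average constraint lets the clients transmit rarely and at high amplitude.

\subsection{Impact of Disjoint Computation and Power Control}\label{sub:ex}

\begin{ex}[Two Parameters, One Channel Use]\label{ex:one}
{\em Let $D_\theta=\mc N(\theta,I_2)$, $s=1$, $P=1$ and $\hat P=\infty$. Suppose that $\tau$ clients compute the bits $b_{ij}=\mathbf 1\{X_{ij}>0\}$ and form
\[
z_i=4\sqrt\tau\,b_{i1}+b_{i2}/\sqrt\tau .
\]
The first bits add up to a point of the lattice $4\sqrt\tau\,\Z$. The second bits add an offset in $[0,\sqrt\tau]$. Under noise of order one, the server can thus read both averages to accuracy of order $1/\sqrt\tau$.

A disjoint design takes $\tau=m$ and then divides by $5\sqrt m$ to meet the power limit. The second bits now move $y$ by at most $1/5$ in total, so the risk in $\theta_2$ stays above a constant. A joint design activates each client with probability $\tau/m$. Its average power is at most $25\tau^2/m$, which permits $\tau$ of order $\sqrt m$.}\qed
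\end{ex}

The joint design discards almost all of the data. By Theorem~\ref{thm:lb}, no scheme improves on the resulting exponent $1/2$. The next section extends it to all $d$, $s$, $P$ and $\hat P$.

\section{Algorithm Design}\label{sec:alg}

\begin{algorithm}[t]
\caption{Estimation with Joint Computation and Power Control.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose the largest $\tau\in[m]$ that satisfies~\eqref{eq:rule}. If there is none, send nothing and output $0$.
\FOR{each client $i\in[m]$}
\STATE With probability $\tau/m$, compute $\phi(X_i)$ and draw $b_i\in\{0,1\}^d$ with mean $\phi(X_i)$. Otherwise set $b_i=0$.
\STATE Transmit $z_i=2\beta\, G_Mb_i$.
\ENDFOR
\STATE The server finds $\hat S\in\{0,\dots,M\}^d$ with $\|y-2\beta G_M\hat S\|_\infty\le\beta$, or sets $\hat S=0$ if there is none.
\STATE Output $\hat\theta\in\arg\min_{\theta\in\Theta}\|\pi(\theta)-\hat S/\tau\|$.
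\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} estimates the mean of a bounded statistic that identifies the model.

\begin{assum}[Identifying Statistic]\label{a:id}
There is a statistic $\phi$ with values in $[0,1]^d$ whose mean $\pi(\theta)=\E_\theta\phi(X)$ satisfies $\|\theta-\theta'\|\le\kappa\|\pi(\theta)-\pi(\theta')\|$ on $\Theta$.
\end{assum}

For the Gaussian model, take $\phi_j(x)=\mathbf 1\{x_j>0\}$. Product Bernoulli distributions with means $1/2+\theta_j/4$ satisfy both assumptions with $\phi(x)=x$. In both cases $\kappa=O(\sqrt d)$ suffices.

The design variable $\tau$ is the expected number of clients that compute. Set
\[
\beta=\sqrt{2\log(2dm)},\qquad M=\lceil2\tau+\log(dm)\rceil .
\]
With high probability, $\beta$ bounds the noise and $M$ bounds the bit counts. The precoder $G_M\in\R^{s\times d}$ acts on a vector $n=(n_1,n_2,n_3)$ split into three blocks. If $d\ge2s$, the block lengths are $s$, $d-2s$, $s$, and
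\begin{equation}\label{eq:G1}
\begin{aligned}
G_Mn&=A(n_1+Hn_2)+n_3/\sqrt M,\\
A&=4\sqrt M\,(3M)^{(d-2s)/s}.
\end{aligned}
\end{equation}
If $d<2s$, the block lengths are $d-s$, $2s-d$, $d-s$, and
\begin{equation}\label{eq:G2}
\begin{aligned}
G_Mn&=\big(An_1+n_3/\sqrt M,\ An_2+Hn_3/\sqrt M\big),\\
A&=6d\,M^{(d-s)/(2s)}.
\end{aligned}
\end{equation}
Here $H$ is a fixed matrix with entries in $[0,1]$, supplied by Lemma~\ref{lem:precoder}. An active client uses power at most $\Pi(\tau)=144\beta^2d^5(3M)^{\gamma/s}$. Computation and power are therefore coupled by the rule
\begin{equation}\label{eq:rule}
\Pi(\tau)\le\min\{\hat P,\ mP/\tau\}.
\end{equation}

The design saves power in two ways. First, the third block is recovered only to the accuracy of its own sampling error, whereas digit packing recovers every count exactly. Second, a smaller $\tau$ both lowers the required amplitude and raises the power available to an active client.

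\begin{theorem}[Achievable Rate]\label{thm:ub}
Under Assumptions~\ref{a:lip} and~\ref{a:id}, Algorithm~\ref{alg:main} satisfies $\|z_i\|^2\le\hat P$ and $\E_\theta\|z_i\|^2\le P$ for all $i$ and $\theta$, and
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2\ \le\ \ell^{Cd/(d-s)}\big/\meff .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Any two count vectors that are consistent with $y$ differ by at most $\sqrt M$ in each coordinate. The risk is therefore at most
\begin{equation}\label{eq:three}
\underbrace{\frac{8\kappa^2d}{\tau}}_{\text{sampling error}}+\underbrace{\frac{8\kappa^2dM}{\tau^2}}_{\text{channel error}}+\underbrace{\frac{8d}{m}}_{\text{decoding failure}},
\end{equation}
and~\eqref{eq:rule} admits $\tau$ close to $\meff$. See Section~\ref{sec:proof} for the details.
\end{proof}

\begin{corollary}[Minimax Rate]\label{cor:rate}
Let Assumptions~\ref{a:lip} and~\ref{a:id} hold with $s<d$ and $\kappa$ fixed, and let $P$ be at most polynomial in $m$. Up to powers of $\log m$, we have $R^*=1/\meff$. In particular, up to such factors:
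\begin{enumerate}
\item For constant $P$ and $\hat P=\infty$, $R^*=m^{-s/\max\{d,\,2d-2s\}}$.
\item For $\hat P=P$, $R^*=\max\{1/m,\ P^{-s/\gamma}\}$.
\item A linear speedup is possible if and only if $P\ge m^{\gamma/s}$.
\end{enumerate}
\end{corollary}

For the second statement, note that when $\hat P=P$, the last term of~\eqref{eq:meff} is a weighted geometric mean of the first two.

The two theorems also allow the dimension to grow. If $s/d$ is bounded away from one, they match within a factor polynomial in $\kappa$, $d$ and $\log(4mP)$.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:exp} evaluates the exponents of Corollary~\ref{cor:rate} and of the bounds in Section~\ref{sec:related}. The entries come from the formulas, and no simulation is involved.

\begin{table}[t]
\caption{Exponents for several compression ratios.}\label{tab:exp}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
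\hline
\textbf{Ratio} $d/s$ & $5/4$ & $3/2$ & $2$ & $3$ & $4$\\ \hline
\multicolumn{6}{|c|}{Risk $m^{-\alpha}$ at $P=1$: value of $\alpha$}\\ \hline
Earlier converses (at most) & $1$ & $1$ & $1$ & $2/3$ & $1/2$\\
\textbf{Optimal}, $\hat P=\infty$ & $4/5$ & $2/3$ & $1/2$ & $1/4$ & $1/6$\\
\textbf{Optimal}, $\hat P=1$ & $0$ & $0$ & $0$ & $0$ & $0$\\ \hline
\multicolumn{6}{|c|}{Power $m^{\alpha}$ for a linear speedup: value of $\alpha$}\\ \hline
Cut-set (necessary) & $0$ & $0$ & $0$ & $1$ & $2$\\
Digit packing (sufficient) & $2$ & $2$ & $2$ & $4$ & $6$\\
\textbf{Optimal} & $1/4$ & $1/2$ & $1$ & $3$ & $5$\\ \hline
\end{tabular}
\end{table}

The optimal power lies strictly between the earlier bounds at every ratio. Its slope in $d/s$ doubles at $d/s=2$. In our scheme, each channel use carries one digital layer at the top and one analog layer at the bottom. Further parameters need digital layers in between, and these must resolve their sampling noise as well as their signal.

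\section{Conclusion}\label{sec:conclusion}

We determined the minimax exponents of over-the-air estimation with fewer channel uses than parameters. The lower bound rests on additive structure in the spectrum of the received sum, and a joint choice of computation and transmit scaling attains it. Our results concern one round without feedback, and they are informative when $\meff$ exceeds a power of $d$. The decoder is a search that is polynomial in $m$ only for fixed $d$. Feedback, the sharp dependence on $d$, and the exact logarithmic factors remain open.

\onecolumn
\allowdisplaybreaks

\section{Proof}\label{sec:proof}

\subsection{Preliminaries for Theorem~\ref{thm:lb}}

We write $U\lesssim U'$ for $U\le\ell^{Cd}U'$. A set is $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$. Fix a scheme with worst-case risk at most $R$, where $R>0$. By convexity, we may assume that $\hat\theta$ is a deterministic function of $y$. Put
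\begin{gather*}
\varepsilon=20\sqrt R,\qquad L=4\kappa\log(200m),\qquad a=\frac1{L\sqrt d},\qquad Q=[-a,a]^d,\\
\Lambda=s\log(40smP),\qquad r=40\sqrt\Lambda,\qquad N=\Big\lfloor\frac1{40d^3Lr^2\varepsilon}\Big\rfloor .
\end{gather*}
The numbers $L$, $1/a$ and $r$ are at most $\ell^C$. If $N=0$, then $\varepsilon\ge\ell^{-C}$, and the theorem holds because $\meff\ge1$. So assume $N\ge1$. Then
\begin{equation}\label{eq:small}
\varepsilon\le a,\qquad 9Lr^2\varepsilon\le\tfrac12,\qquad \ell^{-C}/\varepsilon\le N\le1/\varepsilon .
\end{equation}

\emph{Truncation.} From now on, each $D_\theta$ is conditioned on the event $\{\Gamma\le L/4\}$, whose complement has probability at most $1/(100m)$. This changes the joint law of the samples by at most $1/100$ in total variation. With Markov's inequality, we get
\begin{equation}\label{eq:succ}
\Prob_\theta\big(\|\hat\theta-\theta\|\ge\varepsilon/2\big)\le1/25\qquad\text{for all }\theta\in Q .
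\end{equation}
The conditioned log-likelihood is $(L/2)$-Lipschitz in $\theta$. On $Q$, the likelihood ratio with respect to $\theta=0$ therefore lies in $[e^{-1/2},e^{1/2}]$ and is $(e^{1/2}L/2)$-Lipschitz. Let $\mu_{i,\theta}$ be the law of $z_i$, and let $\mu_i=\mu_{i,0}$. For $\theta,\theta'\in Q$ we obtain
\begin{equation}\label{eq:dom}
\tfrac12\mu_i\le\mu_{i,\theta}\le2\mu_i,\qquad
|\mu_{i,\theta}-\mu_{i,\theta'}|\le L\|\theta-\theta'\|\,\mu_i,\qquad
\sum_i\int\|z\|^2d\mu_{i,\theta}\le2mP,
\end{equation}
where the first two are inequalities between measures. Let $p_\theta$ be the density of $y$.

\emph{The spectrum.} Let $\check\mu_i$ be the law of $-z$ for $z\sim\mu_i$. Put $\nu_i=\mu_i*\check\mu_i$ and $\nu=\sum_i\nu_i$. The measure $\nu$ is symmetric, has mass $m$, and satisfies $\int\|v\|^2d\nu\le4mP$. For $\omega\in\R^s$, define
\begin{gather*}
q(\omega)=\Big(\|\omega\|^2+\int\big(1-\cos(\omega\cdot v)\big)\,d\nu(v)\Big)^{1/2},\qquad B_t=\{\omega:q(\omega)\le t\},\qquad V=\vol(B_{r/4}),\\
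\Sigma=I_s+\int vv^{\top}d\nu(v),\qquad
\Psi_\omega(\theta)=\sum_i\int\sin(\omega\cdot v)\,d(\mu_{i,\theta}*\check\mu_i)(v).
\end{gather*}
The function $q$ is even. It is subadditive by Minkowski's inequality, since $1-\cos t=|e^{\mathrm it}-1|^2/2$. The sets $B_t$ are compact, and each phase $\Psi_\omega$ is continuous on $Q$ by~\eqref{eq:dom}.

\begin{lemma}[Level Sets]\label{lem:level}
Let $0\le k<d$ and let $F:Q\to\R^k$ be continuous.
(i) Some level set of $F$ contains an $\varepsilon$-separated set $T$ with $\varepsilon^{k-d}\lesssim|T|$.
(ii) Some level set of $F$ contains two points at distance $\varepsilon$.
\end{lemma}

\begin{proof}
For $k=0$, use a grid. Let $k\ge1$. Part (ii) is the Borsuk--Ulam theorem on the sphere of radius $\varepsilon/2$ about the origin.

For (i), we use Gromov's Gaussian waist theorem~\cite{gromov,klartag}. It states that every continuous map $\R^d\to\R^k$ has a level set whose closed $t$-neighborhood has standard Gaussian measure at least $\Prob(\|\mc N(0,I_k)\|\le t)$, for all $t>0$. For $t\le1$, this probability is at least $(t/(3\sqrt k))^k$.

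Let $\Phi$ be the standard normal distribution function. The map $x\mapsto(a(2\Phi(x_j)-1))_{j\le d}$ is $a$-Lipschitz and sends the Gaussian measure to the uniform measure on $Q$. Compose $F$ with this map and take $t=\varepsilon/a$. We get a level set of $F$ whose $\varepsilon$-neighborhood has volume at least $(2a)^d(t/(3\sqrt k))^k$. If $T$ is a maximal $\varepsilon$-separated subset of that level set, the balls of radius $2\varepsilon$ about $T$ cover the neighborhood. Hence $|T|(4\varepsilon)^d\ge(2a)^d(t/(3\sqrt k))^k$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $T\subset Q$ be $\varepsilon$-separated, and let $E\subset\R^s$ satisfy $\Prob_\theta(y\in E)\ge3/4$ for all $\theta\in T$. Then $|T|\le2V\vol(E)$.
\end{lemma}

\begin{proof}
Let $\varphi_i$ be the characteristic function of $\mu_{i,\theta}$. By~\eqref{eq:dom}, $1-|\varphi_i(\omega)|^2\ge\frac14\int(1-\cos(\omega\cdot v))\,d\nu_i$. Since $|\varphi_i|\le\exp(-(1-|\varphi_i|^2)/2)$, the characteristic function of $y$ has modulus at most $e^{-q^2/8}$. Moreover,
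\[
\int_{q>r/4}e^{-q^2/8}d\omega\le e^{-r^2/256}\int e^{-\|\omega\|^2/16}d\omega\le e^{-\Lambda/2}(16\pi)^{s/2}\le\Big(\frac4{3smP}\Big)^{s/2}\le V .
\]
The last step holds because $q(\omega)^2\le3mP\|\omega\|^2$, so that $B_1$ contains a cube of side $2/\sqrt{3smP}$. Fourier inversion now gives $\|p_\theta\|_\infty\le2(2\pi)^{-s}V\le V$.

The sets $E\cap\{y:\|\hat\theta(y)-\theta\|<\varepsilon/2\}$, for $\theta\in T$, are disjoint. By~\eqref{eq:succ}, each has probability at least $1/2$ under its own $\theta$, and hence volume at least $1/(2V)$.
\end{proof}

\subsection{From Statistical Accuracy to Additive Structure}

\begin{lemma}[Phases Control Distinguishability]\label{lem:phase}
For $\theta,\theta'\in Q$ and $\eta=L\|\theta-\theta'\|$,
\[
\|p_\theta-p_{\theta'}\|_1\le2\max_{\omega\in B_r}|\Psi_\omega(\theta)-\Psi_\omega(\theta')|+9\eta r^2+\tfrac14 .
\]
\end{lemma}

\begin{proof}
For a density $p$, put
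\[
h(p,v)=\big\|\sqrt{p(\cdot-v)}-\sqrt p\,\big\|_2,\qquad h_i(p)^2=\int h(p,v)^2d\nu_i(v).
\]
Then $\|p(\cdot-v)-p\|_1\le2h(p,v)$. By data processing, $h(p,v)$ does not increase when $p$ is convolved with a probability measure.

Let $\sigma_i=\mu_{i,\theta'}-\mu_{i,\theta}$, and let $\mu_i^t=\mu_{i,\theta}+t\sigma_i$ for $t\in[0,1]$. The measure $\sigma_i$ has total mass zero and $|\sigma_i|\le\eta\mu_i$. The laws $\mu_i^t$ satisfy the first and third bounds in~\eqref{eq:dom}. Let $p^t$ be the density of $y$ when the $z_i\sim\mu_i^t$ are independent.

\emph{Step 1: The total influence of the clients is small.}
Fix $t$. For $S\subset[m]$, let $p_S$ be the density of $y_S=\sum_{i\in S}z_i+w'$, where $w'\sim\mc N(0,I_s/2)$. For $i\in S$, the number $h(p_{S\setminus i},z-z')$ is the Hellinger distance between the laws of $y_S$ given $z_i=z$ and given $z_i=z'$. Apply the triangle inequality through the unconditional law, and bound squared Hellinger distance by relative entropy. For independent $z,z'\sim\mu_i^t$, this gives $\E\,h(p_{S\setminus i},z-z')^2\le4I(z_i;y_S)$. Since $\mu_i\le2\mu_i^t$,
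\begin{equation}\label{eq:infl}
\sum_{i\in S}h_i(p_{S\setminus i})^2\le16\sum_{i\in S}I(z_i;y_S)\le16\,I\big((z_i)_{i\in S};y_S\big)\le8s\log(1+4mP)\le8\Lambda .
\end{equation}
The second inequality uses independence, and the third uses the Gaussian maximum entropy bound.

Now let $S$ be a uniformly random subset of $[m]$. The set $S\setminus i$ is independent of the event $i\in S$. So the sum of $h_i(p_{S\setminus i})^2$ over \emph{all} $i\in[m]$ has expectation at most $16\Lambda$, and the same holds for $S^c$. We can therefore fix $S$ such that $a_i=h_i(p_{S\setminus i})$ and $a_i'=h_i(p_{S^c\setminus i})$ satisfy
\[
\sum_{i=1}^ma_ia_i'\le\frac12\sum_{i=1}^m\big(a_i^2+a_i'^2\big)\le16\Lambda .
\]
The density of $y-z_i$ factors as $p_{-i}=p_{S\setminus i}*p_{S^c\setminus i}$.

\emph{Step 2: Changing $\theta$ is nearly a convolution.}
Define
\[
\lambda=\sum_i(\sigma_i*\check\mu_i+\eta\nu_i),\qquad
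\mc L=\int(\delta_v-\delta_0)\,d\lambda(v)=\sum_i\big[\sigma_i*\check\mu_i+\eta(\nu_i-\delta_0)\big].
\]
We have $0\le\lambda\le2\eta\nu$. Hence the convolution exponential $e^{t\mc L}$ is a compound Poisson probability measure for $t\ge0$. Since $\partial_tp^t=\sum_i\sigma_i*p_{-i}$ and $p^t=\mu_i^t*p_{-i}$ for each $i$,
\begin{equation}\label{eq:resid}
\partial_tp^t-\mc L*p^t=\sum_i\sigma_i*(\delta_0-\check\mu_i*\mu_i^t)*p_{-i}-\eta\sum_i(\nu_i-\delta_0)*\mu_i^t*p_{-i}.
\end{equation}
We bound each term by placing one difference on each factor of $p_{-i}$. The identity $\sigma_i=\iint(\delta_z-\delta_{z'})\,d\sigma_i(z)\,d\mu_i(z')$ gives $\|\sigma_i*p_{S\setminus i}\|_1\le2\eta a_i$. The bound $\check\mu_i*\mu_i^t\le2\nu_i$ gives $\|(\delta_0-\check\mu_i*\mu_i^t)*p_{S^c\setminus i}\|_1\le4a_i'$. By symmetry,
\[
\nu_i-\delta_0=-\frac12\int(\delta_v-\delta_0)*(\delta_{-v}-\delta_0)\,d\nu_i(v),
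\]
so Cauchy--Schwarz gives $\|(\nu_i-\delta_0)*p_{-i}\|_1\le2a_ia_i'$. Thus~\eqref{eq:resid} has $L^1$ norm at most $10\eta\sum_ia_ia_i'\le160\eta\Lambda$, for every $t$. Integrating the derivative of $e^{(1-t)\mc L}*p^t$ over $[0,1]$ yields
\begin{equation}\label{eq:duhamel}
\|p_{\theta'}-e^{\mc L}*p_\theta\|_1\le160\eta\Lambda .
\end{equation}

\emph{Step 3: Only frequencies in $B_r$ matter.}
Let $g=\sqrt{p_\theta}$, and let $\hat g$ be its unitary Fourier transform. By Plancherel's theorem, data processing, and~\eqref{eq:infl} with $t=0$ and $S=[m]$,
\[
\int|\hat g(\omega)|^2\int\big(1-\cos(\omega\cdot v)\big)\,d\nu(v)\,d\omega=\frac12\sum_ih_i(p_\theta)^2\le4\Lambda .
\]
Comparison with the Gaussian noise alone gives $h(p_\theta,v)^2\le\|v\|^2/4$. Letting $v\to0$ along each axis and using Fatou's lemma, we get $\int\|\omega\|^2|\hat g|^2\le s/4$. Hence $\int q^2|\hat g|^2\le5\Lambda$.

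Define the real function $u$ by $\hat u=\hat g\mathbf 1_{B_r}$. Then $\|u\|_2\le1$ and
\[
\|p_\theta-u^2\|_1\le2\|g-u\|_2\le2\sqrt{5\Lambda}/r\le1/8 .
\]
We have the pointwise identity
\[
\mc L*u^2=2u\,(\mc L*u)+\int\big(u(\cdot-v)-u\big)^2d\lambda(v).
\]
By Plancherel's theorem and $\lambda\le2\eta\nu$, the last term has $L^1$ norm at most $4\eta r^2$. On $B_r$, the Fourier multiplier of $\mc L$ has real part at most $2\eta r^2$ in absolute value. Its imaginary part is $\pm(\Psi_\omega(\theta')-\Psi_\omega(\theta))$, because $\nu$ is symmetric. Therefore
\[
\|e^{\mc L}*u^2-u^2\|_1\le\|\mc L*u^2\|_1\le8\eta r^2+2\max_{\omega\in B_r}|\Psi_\omega(\theta)-\Psi_\omega(\theta')| .
\]
Replacing $u^2$ by $p_\theta$ on the left costs at most $1/4$. Adding~\eqref{eq:duhamel} and using $160\Lambda\le r^2$ completes the proof.
\end{proof}

\begin{lemma}[A Progression of Rank $d$]\label{lem:prog}
There is a set $\Omega\subset B_{5dNr}$ of $N^d$ points such that $q(\omega-\omega')>r$ for all distinct $\omega,\omega'\in\Omega$.
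\end{lemma}

\begin{proof}
For a pair $\xi=(\theta,\theta')$ of distinct points of $Q$, let
\[
K(\xi,\omega)=\frac{\Psi_\omega(\theta)-\Psi_\omega(\theta')}{\|\theta-\theta'\|}.
\]
By~\eqref{eq:dom}, this is the integral of $\sin(\omega\cdot v)$ against a signed measure whose absolute value is at most $L\nu$. In particular, $K$ is bounded and odd in $\omega$.

\emph{Near additivity.} For real numbers $t_1,\dots,t_k$, telescoping gives
\[
\Big|e^{\mathrm i\sum_jt_j}-1-\sum_j(e^{\mathrm it_j}-1)\Big|\le\sum_{j<j'}|e^{\mathrm it_j}-1|\,|e^{\mathrm it_{j'}}-1|\le\frac12\Big(\sum_j|e^{\mathrm it_j}-1|\Big)^2 .
\]
Take imaginary parts, integrate, and apply Minkowski's inequality. For $\omega_1,\dots,\omega_d\in B_r$, $n\in\Z^d$ and $\omega(n)=\sum_jn_j\omega_j$, we obtain
\begin{equation}\label{eq:add}
\Big|K(\xi,\omega(n))-\sum_jn_jK(\xi,\omega_j)\Big|\le Lr^2\|n\|_1^2 .
\end{equation}

\emph{Large determinants.} Let $\Delta_k$ be the supremum of $|\det(K(\xi_i,\omega_j))_{i,j\le k}|$ over all pairs $\xi_i$ and all $\omega_j\in B_r$, with $\Delta_0=1$. We claim that
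\begin{equation}\label{eq:det}
\Delta_{k+1}\ge\Delta_k/(2\varepsilon)\qquad\text{for }0\le k<d .
\end{equation}
Take any $k\times k$ matrix of this form. Lemma~\ref{lem:level}(ii), applied to $(\Psi_{\omega_1},\dots,\Psi_{\omega_k})$, gives a pair $\xi_{k+1}=(\theta,\theta')$ at distance $\varepsilon$ with $K(\xi_{k+1},\omega_j)=0$ for all $j\le k$. By~\eqref{eq:succ}, $\|p_\theta-p_{\theta'}\|_1\ge2(1-2/25)>7/4$. Lemma~\ref{lem:phase} and~\eqref{eq:small} then give $\omega_{k+1}\in B_r$ with $|K(\xi_{k+1},\omega_{k+1})|\ge1/(2\varepsilon)$. Expanding the enlarged determinant along its last row proves~\eqref{eq:det}.

\emph{Separation.} Choose a $d\times d$ matrix $\mathbf K=(K(\xi_i,\omega_j))$ with $|\det\mathbf K|\ge\Delta_d/2>0$. Write $\mathbf k(\omega)=(K(\xi_i,\omega))_{i\le d}$. By Cramer's rule, the entries of $\mathbf K^{-1}$ are at most $2\Delta_{d-1}/\Delta_d\le4\varepsilon$ in absolute value, and $\|\mathbf K^{-1}\mathbf k(\omega)\|_\infty\le2$ for every $\omega\in B_r$. If $\omega(n)\in B_r$, then~\eqref{eq:add} implies
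\[
\|n\|_\infty\le2+4\varepsilon d^3Lr^2\|n\|_\infty^2 .
\]
If also $\|n\|_\infty\le5N$, the last term is at most $\|n\|_\infty/2$, and so $\|n\|_\infty\le4$. The points $\omega(5n)$ with $n\in\{1,\dots,N\}^d$ are therefore at mutual $q$-distance more than $r$. They lie in $B_{5dNr}$ by subadditivity.
\end{proof}

\subsection{Volume Bounds}

\begin{lemma}\label{lem:vol}
(i) $V\lesssim\varepsilon^{d-s}$.\quad (ii) If $\hat P<\infty$, then $V\sqrt{\det\Sigma}\lesssim\hat P^{s/2}\varepsilon^{\max\{0,\,d-2s\}}$.
\end{lemma}

\begin{proof}
The translates $\omega+B_{r/4}$ with $\omega\in\Omega$ are disjoint. They lie in $B_{6dNr}\subset[-6dNr,6dNr]^s$. Hence $N^dV\le(12dNr)^s$, which proves (i).

For (ii), tile $\R^s$ by half-open cubes of side $(s\hat P)^{-1/2}$. The measure $\nu$ is supported on $\|v\|\le2\sqrt{\hat P}$. So if $\zeta$ is the difference of two points in one tile, then $|\zeta\cdot v|\le2$ for $\nu$-almost all $v$. Since $t^2/3\le1-\cos t\le t^2$ for $|t|\le2$,
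\begin{equation}\label{eq:tile}
\zeta^\top\Sigma\zeta/3\le q(\zeta)^2\le\zeta^\top\Sigma\zeta .
\end{equation}
Let $J$ be the number of tiles that meet $B_{r/4}$, and choose points $\zeta_1,\dots,\zeta_J\in B_{r/4}$, one in each. By~\eqref{eq:tile}, the part of $B_{r/4}$ in the $j$-th tile lies in $\zeta_j+\{\zeta:\zeta^\top\Sigma\zeta\le r^2\}$. Thus $V\sqrt{\det\Sigma}\lesssim J$. Since $B_{r/4}\subset[-r,r]^s$, we have $J\lesssim\hat P^{s/2}$. This proves (ii) for $d\le2s$.

For $d>2s$, we count the $N^dJ$ pairs $(\omega,j)\in\Omega\times[J]$ according to the tile that contains $\omega+\zeta_j$. Fix a tile. Each $\omega$ contributes at most $2^s$ indices $j$, because a translate of a tile meets at most $2^s$ tiles. Points that come from different $\omega$ have $q$-distance between $r/2$ and $12dNr$. By~\eqref{eq:tile}, their distance in the norm $(\zeta^\top\Sigma\zeta)^{1/2}$ lies between $r/2$ and $21dNr$. Comparing volumes in this norm shows that at most $(85dN)^s$ values of $\omega$ contribute. Finally, all the points lie in $[-6dNr,6dNr]^s$, which meets $\lesssim N^s\hat P^{s/2}$ tiles. Therefore $N^dJ\lesssim N^{2s}\hat P^{s/2}$, and (ii) follows from~\eqref{eq:small}.
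\end{proof}

\begin{lemma}\label{lem:zonoid}
There is a set $E\subset\R^s$ with $\Prob_\theta(y\in E)\ge3/4$ for all $\theta\in Q$ and $V\vol(E)\lesssim(mP)^{s/2}$.
\end{lemma}

\begin{proof}
Let $\nu'$ be $\nu$ plus a unit mass at each standard basis vector. Put
\[
\Upsilon=\int|\det(v_1,\dots,v_s)|\,d\nu'(v_1)\cdots d\nu'(v_s)\in(0,\infty).
\]

\emph{The set $E$.} Let $\mc Z$ be the symmetric convex body with support function $h_{\mc Z}(u)=\int|u\cdot v|\,d\nu'(v)$. The volume formula for zonoids~\cite{schneider} states that $\vol(\mc Z)=2^s\Upsilon/s!$. By~\eqref{eq:dom} and Jensen's inequality, for $\theta\in Q$,
\[
\E_\theta|u\cdot(y-\E_0y)|\le\|u\|_1+2\int|u\cdot v|\,d\nu(v)\le2h_{\mc Z}(u).
\]
By John's theorem, there are linear coordinates in which $\mc Z$ contains the unit ball and lies in the ball of radius $\sqrt s$. In these coordinates, $\E_\theta\|y-\E_0y\|\le2s^{3/2}$. So $E=\E_0y+8s^{3/2}\mc Z$ has probability at least $3/4$, and $\vol(E)\lesssim\Upsilon$.

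\emph{The volume $V$.} Draw $(v_1,\dots,v_s)$ with density $|\det(v_1,\dots,v_s)|/\Upsilon$ with respect to $(\nu')^{\otimes s}$. All $v_j$ have the same marginal density $\psi$ with respect to $\nu'$. For fixed $\omega\in B_{r/4}$,
\[
\E\,\frac{1-\cos(\omega\cdot v_j)}{\psi(v_j)}\le\int\big(1-\cos(\omega\cdot v)\big)\,d\nu'(v)\le q(\omega)^2\le r^2 .
\]
Apply Markov's inequality, a union bound, and the estimate $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. With probability at least $1/2$, the point $\omega$ belongs to the random set
\[
\mc W=\Big\{\omega:\ |\omega\cdot v_j|\le r\|v_j\|\ \text{ and }\ \operatorname{dist}(\omega\cdot v_j,2\pi\Z)\le\pi r\sqrt{s\psi(v_j)}\ \text{ for all }j\Big\}.
\]
Using the numbers $\omega\cdot v_j$ as coordinates gives
\[
\vol(\mc W)\le\frac1{|\det(v_1,\dots,v_s)|}\prod_{j=1}^s4\pi r^2(1+\|v_j\|)\sqrt{s\psi(v_j)} .
\]
The determinant cancels when we take expectations. By Fubini's theorem, Cauchy--Schwarz and $\int\psi\,d\nu'=1$,
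\[
V\le2\,\E\vol(\mc W)\lesssim\frac1\Upsilon\Big(\int(1+\|v\|)\sqrt{\psi(v)}\,d\nu'\Big)^s\le\frac1\Upsilon\Big(\int(1+\|v\|)^2d\nu'\Big)^{s/2}\le\frac{(14smP)^{s/2}}{\Upsilon}.
\]
The last step uses $P\ge1$. Multiplying by $\vol(E)\lesssim\Upsilon$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}[Proof of the first statement]
The map $\theta\mapsto\E_\theta y\in\R^s$ is continuous on $Q$. Lemma~\ref{lem:level}(i) gives an $\varepsilon$-separated set $T$ with $\varepsilon^{s-d}\lesssim|T|$ on which this map takes a single value $\bar y$. By~\eqref{eq:dom},
\[
\operatorname{Cov}_\theta(y)\preceq I_s+2\sum_i\operatorname{Cov}_0(z_i)=\Sigma .
\]
So the ellipsoid $\{y:(y-\bar y)^\top\Sigma^{-1}(y-\bar y)\le4s\}$ has probability at least $3/4$ for each $\theta\in T$. Lemma~\ref{lem:count} yields
\begin{equation}\label{eq:key}
\varepsilon^{-(d-s)}\lesssim V\sqrt{\det\Sigma}.
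\end{equation}

\emph{Instantaneous power.} Combining~\eqref{eq:key} with Lemma~\ref{lem:vol}(ii) gives $\varepsilon^{-\gamma}\lesssim\hat P^{s/2}$.

\emph{Average power.} Combining~\eqref{eq:key} with Lemma~\ref{lem:vol}(i) and $\det\Sigma\le(1+4mP)^s$ gives $\varepsilon^{-(2d-2s)}\lesssim(mP)^{s/2}$. Lemma~\ref{lem:level}(i) with $k=0$, Lemma~\ref{lem:count} and Lemma~\ref{lem:zonoid} give $\varepsilon^{-d}\lesssim(mP)^{s/2}$. Since $\gamma+s=\max\{d,2d-2s\}$, we conclude that $\varepsilon^{-(\gamma+s)}\lesssim(mP)^{s/2}$.

\emph{Sample size.} Take $\theta,\theta'$ at distance $\varepsilon$ from Lemma~\ref{lem:level}(ii) with $k=0$. By~\eqref{eq:dom}, $\chi^2(\mu_{i,\theta'}\|\mu_{i,\theta})\le2L^2\varepsilon^2$. Relative entropy is at most $\chi^2$ and adds over clients. So~\eqref{eq:succ} and Pinsker's inequality give $7/4\le\|p_\theta-p_{\theta'}\|_1\le2\sqrt m\,L\varepsilon$.

Since $\gamma\ge d-s$, the three bounds give $\varepsilon^{-2}\le\ell^{Cd/(d-s)}\meff$. The claim follows from $R=\varepsilon^2/400$.
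\end{proof}

\begin{proof}[Proof of the second statement]
The argument above used~\eqref{eq:succ} only at the points supplied by Lemma~\ref{lem:level}. We fix the shared randomness and show that these points can be chosen where the estimator succeeds. In this proof, all constants may depend on $d$, and $\Gamma(x)=\|x\|+\sqrt d$.

\emph{Fixing the seed.} Let the scheme have worst-case risk at most $R$. By Markov's inequality, there is a seed for which the risk averaged over $Q$ is at most $3R$ and $\sum_i\E_0\|z_i\|^2\le3mP$. Fix this seed. Let $\rho=\ell^{-C_d}$ with $C_d$ large, and redefine $\varepsilon=20\sqrt{3R/\rho}$. Call $\theta\in Q$ \emph{good} if its risk is at most $\varepsilon^2/400$. All but a fraction $\rho$ of $Q$ is good. We may assume that $\varepsilon$ is below any fixed power of $1/\ell$, since otherwise the claim holds.

\emph{A polynomial model.} After truncation, $\|x\|\le L/4$, and the likelihood ratio with respect to $\theta=0$ is $e^{\theta\cdot x}/\E_0e^{\theta\cdot X}$. This function is holomorphic in $\theta$ and bounded by $4$ on the complex ball of radius $2/L$, while $Q$ lies in the ball of radius $1/L$. Replace it by its Taylor polynomial at $0$ of degree $D=O(\log(2m))$. By Cauchy's estimates, $D$ can be chosen so that on $Q$ the value changes by at most $1/(100m)$ and the gradient by at most $L/50$. The polynomial has mean one under $\theta=0$, because the original ratio has mean one identically in $\theta$.

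The new ratio thus defines a model in which~\eqref{eq:dom} holds with $4P$ in place of $P$, and~\eqref{eq:succ} holds at every good point. Lemma~\ref{lem:level} was applied only to maps built from the phases $\Psi_\omega$ and from $\E_\theta y$. These are now polynomials of degree at most $D$.

\emph{Good points on a level set.} Let $F:Q\to\R^k$ be such a polynomial map, with $k<d$. Let $j\le k$ be the maximal rank of its Jacobian on $Q$. Choose a $j\times j$ minor and a point of $Q$ that together maximize the absolute value among all $j\times j$ minors on $Q$. Let $I$ be the column set of this minor. For $j=0$, the minor is the constant $1$ and $I$ is empty.

Markov's polynomial inequality states that $\|f'\|_\infty\le(\deg f)^2\|f\|_\infty/a$ on $[-a,a]$. It gives a cube $Q'\subset Q$ of side $\delta=c_da/D^2$ on which the chosen minor is at least half of the maximum in absolute value. On $Q'$, Cramer's rule provides for each $i\notin I$ a vector field in the kernel of the Jacobian. Its coordinates outside $I$ are those of the $i$-th basis vector, and its coordinates in $I$ are ratios of minors. These fields have entries at most $2$ in absolute value. By the same polynomial inequality, they are $(C_d/\delta)$-Lipschitz.

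Start at the center of $Q'$, displaced by $x\in\R^I$, and follow the fields in a fixed order for times $t=(t_i)_{i\notin I}$. Call the endpoint $\chi(x,t)$. For $\|x\|_\infty,\|t\|_\infty\le c_d\delta$, the path stays in $Q'$, and $F(\chi(x,t))$ does not depend on $t$. The displacement of $\chi(x,t)$ in the coordinates outside $I$ equals $t$. Together with Gr\"onwall's inequality for the forward and reversed flows, this shows that $\chi$ is $C_d$-bi-Lipschitz.

We chose $\rho$ small enough that $\rho\le c_d(\delta/a)^d$. By Fubini's theorem, there is then an $x$ for which $\chi(x,t)$ is good for at least $99\%$ of the values of $t$. Since $\varepsilon\le c_d\delta$, these values contain an $\varepsilon$-separated set of size at least $c_d(\delta/\varepsilon)^{d-j}\ge c_d(\delta/\varepsilon)^{d-k}$. They also meet their own translate by $\varepsilon$ along an axis, so they contain two points at distance $\varepsilon$. The map $\chi(x,\cdot)$ stretches distances by a factor between $1$ and $C_d$.

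Hence Lemma~\ref{lem:level} holds with good points, where the distance in (ii) now lies in $[\varepsilon,C_d\varepsilon]$. This changes~\eqref{eq:det}, the choice of $N$ and the sample-size bound by factors $C_d$. The rest of the argument is unchanged. It gives $\varepsilon^{-2}\le\ell^{C_d}\meff$, and therefore $R\ge\ell^{-C_d}/\meff$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

\begin{lemma}[Precoder]\label{lem:precoder}
For every integer $M\ge1$, the matrix $H$ in~\eqref{eq:G1} or~\eqref{eq:G2} can be chosen with entries in $[0,1]$ such that
\[
n\in\Z^d,\quad\|n\|_\infty\le M,\quad\|G_Mn\|_\infty\le1\qquad\Longrightarrow\qquad\|n\|_\infty\le\sqrt M .
\]
The entries of $G_M$ are at most $6d(3M)^{\gamma/(2s)}$.
\end{lemma}

\begin{proof}
The entries of $G_M$ are at most $A$, which gives the last claim. Draw the entries of $H$ independently and uniformly from $[0,1]$. Suppose that $H$ has $k$ rows and that $v$ is a nonzero integer vector. Then $Hv$ is uniform modulo $\Z^k$. For $\eta\le1/2$, it lies within sup-distance $\eta$ of $\Z^k$ with probability $(2\eta)^k$. Also, for $K>0$, fewer than $(3K)^j$ nonzero vectors of $\Z^j$ have sup-norm at most $K$.

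\emph{Case $d\ge2s$.} The hypotheses imply $\|n_1+Hn_2\|_\infty\le\eta$, where $\eta=2\sqrt M/A\le1/2$. By the choice of $A$, we have $(3M)^{d-2s}(2\eta)^s=1$. A union bound therefore gives an $H$ for which this inequality forces $n_2=0$. Then $n_1=0$, and so $\|n_3\|_\infty\le\sqrt M$.

\emph{Case $d<2s$.} The first block of $G_Mn$ gives $\|n_1\|_\infty\le2\sqrt M/A$. Subtracting $H$ times the first block from the second gives $\|n_2-Hn_1\|_\infty\le d/A\le1/6$. By the choice of $A$,
\[
(6\sqrt M/A)^{d-s}(2d/A)^{2s-d}\le1 .
\]
A union bound gives an $H$ for which the two inequalities force $n_1=0$. Then $n_2=0$, and so $\|n_3\|_\infty\le\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
\emph{Power.} If no $\tau$ satisfies~\eqref{eq:rule}, nothing is sent. Otherwise, Lemma~\ref{lem:precoder} gives
\[
\|z_i\|^2\le s\big(2\beta d\cdot6d(3M)^{\gamma/(2s)}\big)^2\le\Pi(\tau)\le\hat P,\qquad \E_\theta\|z_i\|^2\le\frac\tau m\,\Pi(\tau)\le P .
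\]

\emph{Risk for a feasible $\tau$.} Let $S=\sum_ib_i$. Each $S_j$ is binomial with mean $\tau\pi_j(\theta)\le\tau$. Hence $\E\|S-\tau\pi(\theta)\|^2\le d\tau$, and $\Prob(S_j>M)\le e^{(e-1)\tau-M}\le1/(dm)$. Also, $\Prob(\|w\|_\infty>\beta)\le2se^{-\beta^2/2}\le1/m$.

So, outside an event of probability at most $2/m$, the vector $S$ passes the server's test. In that case $\|G_M(\hat S-S)\|_\infty\le1$, and Lemma~\ref{lem:precoder} gives $\|\hat S-S\|^2\le dM$. The map $\pi$ is continuous by Assumption~\ref{a:lip} and Scheff\'e's lemma, so the minimizer $\hat\theta$ exists. By Assumption~\ref{a:id},
\[
\|\hat\theta-\theta\|\le\kappa\|\pi(\hat\theta)-\pi(\theta)\|\le2\kappa\|\hat S/\tau-\pi(\theta)\| .
\]
The squared error never exceeds $4d$. These facts prove~\eqref{eq:three}. Since $M\le\ell^C\tau$ and $\tau\le m$, the risk is at most $\ell^C/\tau$.

\emph{Size of $\tau$.} We have $s/\gamma\le d/(d-s)$ and $3M\le\ell^C\tau$. Therefore $\Pi(\tau)\le(\ell_*\tau)^{\gamma/s}$ for all $\tau\ge1$, where $\ell_*=\ell^{Cd/(d-s)}$. If $\meff<\ell_*$, the bound $4d$ on the risk already proves the theorem. Otherwise, let $\tau_0=\lfloor\meff/\ell_*\rfloor\in[m]$. By~\eqref{eq:meff},
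\[
\Pi(\tau_0)\le\meff^{\gamma/s}\le\hat P,\qquad \tau_0\,\Pi(\tau_0)\le\meff^{(\gamma+s)/s}\le mP .
\]
So the algorithm chooses $\tau\ge\tau_0\ge\meff/(2\ell_*)$, which completes the proof.
\end{proof}

\end{document}
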